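# Counting the Bad Nested Lattice Codes for Continuous Sources and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random mod-$p$ nested lattice codes are known to achieve the Gelfand-Pinsker and Wyner-Ziv rates. We ask how many codes in the ensemble are bad. Fix a prime $p$ and a memoryless pair $(U,S)$, where $U$ lies on a grid of $p$ points, $S$ is arbitrary and $0<H(U|S)<\log p$. We grade the lattice of an $[n,k]$ linear code by the entropy, given $S^n$, of the coset containing $U^n$. The scale gives grade 0 to an uncoded system and grade 1 to the Shannon limit. When $k/n$ tends to a limit in $(0,1)$, we show that the number of lattices of grade at most $\sigma$ is $p^{\sigma k(n-k)+o(n^2)}$, whatever the law of $(U,S)$. The proof uses the polynomial Freiman-Ruzsa theorem. For uniformly random nested pairs with rates strictly inside the achievable region, we obtain the exact $n^2$-scale exponent of a sufficiently small defect in both coding problems.

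## I. Introduction

Nested lattice codes provide a structured form of binning for problems with side information [1]. In [2], Sahebi and Pradhan show that mod-$p$ nested lattices with joint typicality encoding and decoding achieve the Gelfand-Pinsker and Wyner-Ziv rates for general continuous channels and sources. Their proof averages over the ensemble and uses pairwise independence of the codewords. An argument of this kind bounds the fraction of bad codes by $p^{-\Theta(n)}$. The ensemble has $p^{\Theta(n^2)}$ members, so such a bound leaves the leading exponent of the number of bad codes undetermined.

For unstructured codes more is known. In [3] it has been shown that soft covering fails with doubly exponentially small probability, and in [4] the large deviations of the error exponent have been studied. For linear codes, covering of the whole space has been obtained in [5] by adding random generators one at a time. High-probability bounds on all cosets at once have been proved in [6], [7] and [8]. To our knowledge, the number of linear codes that miss the Shannon limit by a given amount has not been determined, even for the binary symmetric channel.

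In this paper we determine that number to leading order in the exponent, for fixed $p$ and every nondegenerate memoryless law. Its logarithm interpolates linearly between uncoded transmission and the Shannon limit. Consequently, in *any* family of $p^{\sigma k(n-k)}$ linear codes, almost every member closes a fraction at least $\sigma-o(1)$ of the gap between the two. No better guarantee follows from the size of the family alone.

Performance here is measured by conditional entropy. Block error probability is not suited to this scale, because a single codeword of weight one spoils it, and such a codeword occurs with probability $p^{-O(n)}$.

We then treat nested pairs, and we revisit the encoding error event of [2]. When the expected number of typical codewords is exponentially large, this event has probability at most $p^{-\Omega(n^2)}$ in the generator matrix ensemble of [2]. In the parity check ensemble its probability is only exponentially small.

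The main step places every code inside a larger code taken from a short list, in the spirit of the container method [9], [10]. We bound the list using Marton's transportation inequality [11] and the polynomial Freiman-Ruzsa theorem of Gowers, Green, Manners and Tao [12]. The latter theorem has been applied to the capacity of Reed-Muller codes in [13].

Section II collects definitions and known results. Section III proves the counting theorem. Sections IV and V treat channel coding and source coding, and Section VI concludes. Two lemmas are proved in the Appendix.

## II. Preliminaries

*1) Notation:* The prime $p$ and the step size $\gamma$ stay fixed as $n\to\infty$. Logarithms and entropies are to base $p$, and $\ln$ is the natural logarithm. A *code* is a subspace of $\mathbb Z_p^n$. For a subspace $W$, the variable $Z_W$ is uniform on $W$ and independent of everything else. Since $\prod_{j\ge1}(1-p^{-j})>1/4$, a uniformly random matrix has full rank with probability at least $1/4$, and the number of codes of dimension $k$ satisfies
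$$p^{k(n-k)}\le \#\{C:\dim C=k\}\le 4p^{k(n-k)}.\tag{1}$$

*2) Nested Lattice Codes:* A code $C$ defines the lattice $\gamma\{v\in\mathbb Z^n: v\bmod p\in C\}$. This is a bijection onto the lattices between $\gamma p\mathbb Z^n$ and $\gamma\mathbb Z^n$, so we work with codes throughout. A nested lattice code is a shifted pair $C_i\subset C_o$ of dimensions $k_i<k_o$, with $k_i/n\to R_i$ and $k_o/n\to R_o$. A *uniform pair* is drawn uniformly among all pairs of these dimensions. Both ensembles of [2] give a uniform pair when conditioned on full rank.

*3) Channel and Source Models:* As in [2], the auxiliary variable $U$ is quantized to the grid $\gamma(\mathbb Z_p-\frac{p-1}{2})$, which we identify with $\mathbb Z_p$. In channel coding, $S$ is the state and $Y$ is the output. In source coding, $X$ is the source and $S$ is the side information. All sequences are i.i.d., and the alphabets of $S,X,Y$ are arbitrary. We write $h_S=H(U|S)$, and similarly $h_X$ and $h_Y$.

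*4) Grade and Defects:* For a code $C$ of dimension $k$ and codimension $m=n-k$, let
$$F_S(C)=H(U^n\bmod C\mid S^n).$$
With $h=h_S$ we have
$$mh\le F_S(C)\le\min(m,nh).\tag{2}$$
The lower bound follows by conditioning on the coordinates in an information set. It is attained when $C$ is spanned by unit vectors. For $0<h<1$ and $0<k<n$, define the *grade*
$$\rho_S(C)=\frac{F_S(C)-mh}{\min(m,nh)-mh}=\frac{F_S(C)-mh}{\min(m(1-h),\,kh)}.$$
For example, let $U$ be uniform and let $S$ be the output of a channel with input $U$ and mutual information $I=1-h$. The dithered code conveys $k-nh+F_S(C)$ digits of information. This equals $kI$ at grade 0 and $\min(k,nI)$ at grade 1.

The *covering defect* and the *packing defect* are
$$\mathrm{cov}_S(C)=m-F_S(C),\qquad \mathrm{pack}_S(C)=nh-F_S(C).$$
The first is the divergence of the coset index from being uniform and independent of $S^n$. The second is the equivocation $H(U^n\mid U^n\bmod C,S^n)$. They measure the two requirements of a binning scheme [14].

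We use two observations repeatedly. If $C$ vanishes on $b$ coordinates, its coset index consists of those $b$ coordinates and $m-b$ further digits, so
$$\mathrm{cov}_S(C)\ge(1-h)b.\tag{3}$$
If $C$ contains $a$ distinct unit vectors, its coset index does not depend on those coordinates, so
$$\mathrm{pack}_S(C)\ge ha.\tag{4}$$

*5) Typicality:* For real $S$, let $A^n_\epsilon(U|s)$ be the set of words whose joint empirical law with $s$ is at Prokhorov distance less than $\epsilon$ from $P_{US}$, as in [2]. The Prokhorov distance is at most the total variation distance. Hence $A^n_\epsilon(U|s)$ contains every word within Hamming distance $\epsilon n/2$ of $A^n_{\epsilon/2}(U|s)$.

*6) Known Results:* For independent variables in a finite Abelian group [15],
$$H(V_1+V_2+V_3)-H(V_1+V_2)\le H(V_1+V_3)-H(V_1).\tag{5}$$

If $P$ is a product law on a finite $n$-fold product space and $Q\le MP$, then by Marton's inequality [11] there is a coupling of $P$ and $Q$ whose Hamming distance satisfies
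$$\mathbb E\,d_H\le\sqrt{(n/2)\ln M}.\tag{6}$$

Finally, let $V$ be a random vector over $\mathbb Z_p$ with the same law as $-V$, and let $V'$ be an independent copy. By [12, Theorem 1.3] there is a subspace $W$ such that
$$H(V+Z_W)-\tfrac12H(V)-\tfrac12\dim W\le c_p\,[H(V+V')-H(V)],\tag{7}$$
where $c_p$ depends only on $p$.

## III. Counting Bad Codes

In this section we write $h=h_S$ and $F=F_S$.

**Theorem III.1.** *Let $0<h<1$ and $k/n\to R\in(0,1)$. Then, uniformly in $\sigma\in[0,1]$,*
$$\#\{C:\dim C=k,\ \rho_S(C)\le\sigma\}=p^{\sigma k(n-k)+o(n^2)}.$$

The upper bound rests on the following structure theorem.

**Theorem III.2.** *Let $h>0$ and $\epsilon>0$. For all large $n$ there is a family $\mathcal K$ of codes with two properties.*

*(a) Every code $C$ lies in some $K\in\mathcal K$ with*
$$F(C)\ge F(K)+\dim K-\dim C-\epsilon n.$$

*(b) For every code $K_0$ of codimension $e$, every $b\ge e$ and every $f\ge0$, the number of $K\in\mathcal K$ with $K\subseteq K_0$, codimension $b$ and $F(K)\le f$ is at most*
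$$p^{(b-e)(f/h-b)+\epsilon n^2}.$$

We call the code $K$ in (a) a *container* of $C$.

### A. Discrete $S$

We first prove Theorem III.2 when $S$ takes finitely many values. Implied constants may depend on $p$ and on the law of $(U,S)$, but not on any code or matrix.

*1) The Containers:* Put $\eta=(\ln n)^{-1/2}$. Call a code $K$ *rigid* if
$$F(K)-F(K')\le(1-\eta)(\dim K'-\dim K)\quad\text{for all }K'\supseteq K.$$
Let $\mathcal K$ be the family of rigid codes. Given $C$, choose $K\supseteq C$ minimizing $F(K)+(1-\eta)\dim K$. This $K$ is rigid, and comparison with $C$ gives
$$F(C)\ge F(K)+(1-\eta)(\dim K-\dim C).$$
This proves (a).

*2) Periods:* Let $A$ be a $b\times n$ matrix with $b\le n$, and let $\mu(t,s)=P(AU^n=t,S^n=s)$. For $v\in\mathbb Z_p^b$ define
$$\omega_A(v)=\sum_{t,s}\min\{\mu(t,s),\mu(t+v,s)\}.$$
Call $v$ a *period* of $A$ if $\omega_A(v)\ge1/n$. The set $\Pi(A)$ of periods contains $0$ and is closed under negation.

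**Lemma III.1.** *If $V$ is uniform on $\Pi(A)$ and independent of $(U^n,S^n)$, then*
$$H(AU^n+V|S^n)-H(AU^n|S^n)=O\big(n^{1/2}(\ln n)^{3/2}\big).$$

**Lemma III.2.** *There is a subspace $W\subseteq\mathbb Z_p^b$ with $\dim W\ge\log|\Pi(A)|-O(n/\ln n)$ and*
$$H(AU^n+Z_W|S^n)-H(AU^n|S^n)=O(n/\ln n).$$

Both lemmas are proved in the Appendix.

Now let $A$ be a full-rank parity check matrix of a rigid code $K$, with columns $v_1,\dots,v_n$. Let $A_j$ be obtained from $A$ by setting all columns after the $j$th to zero.

**Lemma III.3.** *For $0\le j\le n$, $\log|\Pi(A_j)|=O(\eta n)$.*

*Proof.* For any subspace $W$, rigidity with $K'=\{u:Au\in W\}$ gives
$$H(AU^n+Z_W|S^n)=F(K')+\dim W\ge H(AU^n|S^n)+\eta\dim W.$$
Given $S^n$, the vectors $A_jU^n$ and $(A-A_j)U^n$ are independent. By (5),
$$H(A_jU^n+Z_W|S^n)-H(A_jU^n|S^n)\ge\eta\dim W.$$
Take the subspace that Lemma III.2 provides for $A_j$. Its dimension is then $O(n/(\eta\ln n))=O(\eta n)$, and the claim follows. ∎

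*3) The Number of Containers:* Call column $j$ *free* if $uv_j\notin\Pi(A_{j-1})$ for every nonzero $u\in\mathbb Z_p$.

**Lemma III.4.** *The matrix $A$ has at most $F(K)/h+O(\ln n)$ free columns.*

*Proof.* By conditional independence given $S^n$,
$$H(A_jU^n|S^n)-H(A_{j-1}U^n|S^n)=I(U_j;A_jU^n|S^n)\ge0.$$
These increments add up to $F(K)$. Suppose that column $j$ is free, and let $\mu$ be the law associated with $A_{j-1}$. Then
$$P(U_j=u,A_jU^n=t,S^n=s)\le\mu(t-uv_j,s).$$
The MAP estimate of $U_j$ from $(A_jU^n,S^n)$ therefore errs with probability at most
$$\sum_{u\ne u'}\omega_{A_{j-1}}((u-u')v_j)\le p^2/n.$$
By Fano's inequality the $j$th increment is at least $h-O(\ln n/n)$. Summing over the free columns proves the lemma. ∎

To prove (b), fix a full-rank parity check matrix of $K_0$ and use it as the first $e$ rows of $A$. Each code $K$ counted in (b) has
$$\prod_{j=e}^{b-1}(p^b-p^j)\ge\tfrac14p^{b(b-e)}$$
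full-rank parity check matrices of this form. We count all these matrices column by column.

The set of free positions can be chosen in at most $2^n$ ways. Each free column has at most $p^{b-e}$ values, and there are at most $f/h+O(\ln n)$ such columns. Every other column is a multiple of a period of the preceding columns. By Lemma III.3 it has at most $p^{O(\eta n)}$ values once those columns are known. The number of matrices is thus at most
$$p^{(b-e)f/h+O(\eta n^2)}.$$
Dividing by $\frac14p^{b(b-e)}$ proves (b).

### B. Arbitrary $S$

Mutual information is the supremum of its values over finite partitions. So for $\epsilon'>0$ there is a finite-valued function $\hat S$ of $S$ with $h\le h_{\hat S}\le h+\epsilon'$. For every code $C$,
$$0\le F_{\hat S}(C)-F_S(C)\le I(U^n;S^n|\hat S^n)\le\epsilon'n.$$
Take the family $\mathcal K$ constructed for $\hat S$ and $\epsilon'$. With respect to $S$, it satisfies (a) with $2\epsilon'$ in place of $\epsilon$, and (b) with $(1+1/h)\epsilon'$ in place of $\epsilon$. This completes the proof of Theorem III.2. ∎

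### C. Proof of Theorem III.1

*1) Upper Bound:* Let $m=n-k$ and $D=\min(m(1-h),kh)$. A code of grade at most $\sigma$ has $F(C)\le mh+\sigma D$. Its container has some codimension $b\le m$ and satisfies
$$F(K)\le f:=mh+\sigma D-(m-b)+\epsilon n.$$
Put $x=f/h-b$. By (2) applied to $K$ we have $x\ge0$, and by definition
$$hx+(1-h)(m-b)=\sigma D+\epsilon n.$$
For each $b$ there are at most $p^{bx+\epsilon n^2}$ such containers. By (1), each has at most $4p^{k(m-b)}$ subcodes of dimension $k$. Moreover,
$$bx+k(m-b)\le\max\Big(\frac mh,\frac k{1-h}\Big)(\sigma D+\epsilon n)=\frac{km}{D}(\sigma D+\epsilon n).$$
Summing over $b$ gives at most $p^{\sigma km+O(\epsilon n^2)}$ codes, and $\epsilon$ is arbitrary.

*2) Lower Bound:* If $D=m(1-h)$, take all codes that vanish on the first $m-\lfloor\sigma m\rfloor$ coordinates. By (3) their grade is at most $\sigma$, and by (1) there are at least $p^{k\lfloor\sigma m\rfloor}$ of them.

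If $D=kh$, take all codes that contain the first $k-\lfloor\sigma k\rfloor$ unit vectors. By (4) their grade is at most $\sigma$, and there are at least $p^{m\lfloor\sigma k\rfloor}$ of them. ∎

## IV. Channel Coding

In the Gelfand-Pinsker problem the inner code must cover with respect to $S$, and the outer code must pack with respect to $Y$. We assume
$$0<1-h_S<R_i<R_o<1-h_Y<1.\tag{8}$$
The middle inequalities are the rate conditions of [2], and the outer two exclude degenerate laws. The *defect* of the pair is
$$L=\tfrac1n\big[\mathrm{cov}_S(C_i)+\mathrm{pack}_Y(C_o)\big].$$

**Theorem IV.1.** *Under (8) there is $\delta_0>0$, depending on $h_S,h_Y,R_i,R_o$, such that a uniform pair satisfies, for $0<\delta<\delta_0$,*
$$\lim_{n\to\infty}-\frac1{n^2}\log P(L\ge\delta)=\delta\min\Big\{\frac{R_i}{1-h_S},\ \frac{1-R_o}{h_Y}\Big\}.$$

### A. Containers for a Pair

The next lemma also serves Section V. Write $(C_1,C_2)=(C_i,C_o)$ and $(R_1,R_2)=(R_i,R_o)$. Each $C_j$ has its own side information, with conditional entropy $h_j\in(0,1)$. One code covers, with $R_j\ge1-h_j+\tau$, and the other packs, with $R_j\le1-h_j-\tau$, for some $\tau>0$. Let $nL$ be the sum of the two corresponding defects.

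For real numbers $a_1,b_1,a_2,b_2,e$ define
$$g_j=\begin{cases}(1-h_j)b_j-h_j(R_j-a_j)&\text{if $C_j$ covers,}\\ h_ja_j-(1-h_j)(1-R_j-b_j)&\text{if $C_j$ packs,}\end{cases}$$
and
$$E_1=a_1b_1+a_2b_2+e(R_2-R_1-a_2-b_1+e),$$
$$E_2=a_2b_2+a_1(b_1-e)-e(b_2-e).$$

**Lemma IV.1.** *Suppose that $\underline E=\liminf -n^{-2}\log P(L\ge\delta)$ is finite. Then there is a tuple $(a_1,b_1,a_2,b_2,e)$ such that*
$$a_j\le R_j,\qquad 0\le e\le b_j\le1-R_j,\qquad b_1+b_2-e\le1-R_1,\tag{9}$$
$$g_1,g_2\ge0,\qquad g_1+g_2\ge\delta,\qquad\max(a_1b_1,a_2b_2,E_1,E_2)\le\underline E.\tag{10}$$
*Moreover, $b_j\le\underline E/\tau$ for the covering code and $0\le a_j\le\underline E/\tau$ for the packing code.*

*Proof.* Fix $\epsilon>0$, and at finite $n$ read $R_j$ as $\dim C_j/n$. Let $K_j$ be a container of $C_j$ for its own side information. Let $b_jn$ be the codimension of $K_j$, let $en$ be that of $K_1+K_2$, and put
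$$a_j=R_j+b_j-\frac{\lceil F(K_j)\rceil}{nh_j}.$$
The tuple lies in a bounded set and takes polynomially many values. It satisfies (9), by (2) and because $C_1\subseteq K_1\cap K_2$. Property (a) says that the defect of $C_j$ is at most $n(g_j+\epsilon)+1$.

We bound the probability of a given tuple by union bounds. All exponents below are in units of $n^2$, up to $O(\epsilon)$.

By (b), the number of choices of $K_j$ has exponent $b_j(R_j-a_j)$. A fixed $K_j$ contains $C_j$ with probability of exponent $-R_jb_j$. So the probability of the tuple has exponent at most $-a_jb_j$.

Next fix both containers, and generate the pair from independent uniform rows conditioned on full rank. The first $k_i$ rows must lie in $K_1\cap K_2$ and the others in $K_2$. This has probability of exponent at most $-R_1(b_1-e)-R_2b_2$. To count pairs of containers, choose $K_1$, then $K_0=K_1+K_2$, then $K_2\subseteq K_0$. By (1) and (b), the count has exponent at most
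$$b_1(R_1-a_1)+e(b_1-e)+(b_2-e)(R_2-a_2).$$
The two exponents add up to $-E_1$. Choosing $K_2$ first gives $-E_2$ in the same way.

Now take the most likely tuple on the event $\{L\ge\delta\}$. Pass to a limit point along a sequence of $n$ realizing $\underline E$, and then to a limit point as $\epsilon\to0$. Since defects are nonnegative, this gives (9) and (10).

For the covering code, $0\le g_j\le1-h_j-R_j+h_ja_j$, so $a_j\ge\tau$. For the packing code, $0\le g_j\le R_j-(1-h_j)+(1-h_j)b_j$, so $b_j\ge\tau$. In this case $g_j\ge0$ also forces $a_j\ge0$. The last assertion now follows from $a_jb_j\le\underline E$. ∎

### B. The Exponent

We prove Theorem IV.1. Let $\lambda$ be the minimum in its statement.

By (3), $L\ge\delta$ whenever $C_i$ vanishes on the first $\lceil\delta n/(1-h_S)\rceil$ coordinates. By (4), $L\ge\delta$ whenever $C_o$ contains the first $\lceil\delta n/h_Y\rceil$ unit vectors. For small $\delta$, (1) shows that the likelier of these events has probability $p^{-\lambda\delta n^2+o(n^2)}$. So the upper limit in the theorem is at most $\lambda\delta$.

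For the lower limit take the tuple of Lemma IV.1. If $2\lambda\delta/\tau\le R_o-R_i$, then $a_2+b_1\le R_o-R_i$, and hence $E_1\ge a_1b_1+a_2b_2$. By (8) and (9),
$$b_1<h_S<\frac{R_ih_S}{1-h_S},\qquad a_2<1-h_Y<\frac{(1-R_o)(1-h_Y)}{h_Y}.$$
It follows that
$$a_1b_1=R_ib_1-b_1(R_i-a_1)\ge\frac{R_i}{1-h_S}\,g_1,$$
$$a_2b_2=(1-R_o)a_2-a_2(1-R_o-b_2)\ge\frac{1-R_o}{h_Y}\,g_2.$$
Therefore $\underline E\ge\lambda(g_1+g_2)\ge\lambda\delta$. ∎

### C. Encoding Error

In the channel coding ensemble of [2], a bin is a uniform shift of the row space of a uniform matrix $G\in\mathbb Z_p^{k_i\times n}$. The encoder fails if the bin misses $A^n_\epsilon(U|s)$. Chebyshev's inequality is used in [2] to bound this probability. We find its true order by combining the row-by-row method of [5] with (6).

**Theorem IV.2.** *Fix $\epsilon,\tau>0$, and suppose that $k_i\le n$ and*
$$|A^n_{\epsilon/2}(U|s)|\ge p^{\,n-k_i+\tau n}.$$
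*For large $n$, the probability that some coset of the row space of $G$ misses $A^n_\epsilon(U|s)$ is at most $p^{-\kappa n^2}$, where $\kappa=\epsilon^2\tau/(72\ln p)$. Unless every word is typical with $s$, the probability of encoding error is at least $p^{-n(k_i+1)}$.*

*Proof.* For the lower bound, consider the event that $G=0$ and the shift is a given atypical word.

For the upper bound put $T=A^n_{\epsilon/2}(U|s)$ and $\beta=\epsilon^2/(8\ln p)$. Reserve the last $\lfloor\tau n/4\rfloor$ rows and expose the others one at a time. Let $B$ be the sum of $T$ and the span of the exposed rows, and let $\alpha=|B|/p^n$ be its density.

For a new row $g$, any two of the $p$ translates $B+ug$ intersect in $\alpha|B|$ points on average. By inclusion-exclusion and Markov's inequality, the row multiplies $|B|$ by at least $p(1-1/n)$, except with probability at most $pn\alpha$. Such growth can occur at most $n-\log|T|+2$ times. So if the final density is below $p^{-\beta n}$, at least $\tau n/2$ rows failed while the density was below $p^{-\beta n}$. This has probability at most
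$$2^n(pn\,p^{-\beta n})^{\tau n/2}.$$

Otherwise let $B'$ be the set of words at Hamming distance more than $\epsilon n/2$ from $B$. By (6), any two sets of density at least $p^{-\beta n}$ are within distance $n\sqrt{2\beta\ln p}=\epsilon n/2$ of each other. Hence $B'$ has density less than $p^{-\beta n}$.

Each reserved row $g$ replaces $B'$ by a subset of $B'\cap(B'+g)$, whose mean density is the square of the current one. The density is therefore multiplied by at most $p^{-\beta n/2}$, except with probability at most $p^{-\beta n/2}$. After $\lceil2/\beta\rceil$ successes $B'$ is empty. So $B'$ remains nonempty with probability at most $p^{-\beta\tau n^2/8+O(n)}$.

When $B'$ is empty, every coset comes within distance $\epsilon n/2$ of $T$ and hence meets $A^n_\epsilon(U|s)$. Since $\kappa=\beta\tau/9$, the bound follows. ∎

## V. Source Coding

In the Wyner-Ziv problem the outer code covers and the inner code packs. We assume
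$$0<R_i<1-h_S<1-h_X<R_o<1,\tag{11}$$
and the defect is
$$L=\tfrac1n\big[\mathrm{pack}_S(C_i)+\mathrm{cov}_X(C_o)\big].$$
Here the two ways of being bad assist each other, and the exponent has a cross term. Define
$$\phi(a,b)=(1-R_i)a+R_ob-ab.$$

**Theorem V.1.** *Under (11) there is $\delta_0>0$, depending on $h_S,h_X,R_i,R_o$, such that a uniform pair satisfies, for $0<\delta<\delta_0$,*
$$\lim_{n\to\infty}-\frac1{n^2}\log P(L\ge\delta)=\min_{\substack{a,b\ge0\\ h_Sa+(1-h_X)b=\delta}}\phi(a,b).$$

### A. The Exponent

Call the minimum $E(\delta)$, and note that $E(\delta)=O(\delta)$. Let $(a,b)$ attain it. Require that $C_o$ vanish on the first $\lceil bn\rceil$ coordinates and that $C_i$ contain the last $\lceil an\rceil$ unit vectors. Then $L\ge\delta$ by (3) and (4).

The first requirement has probability $p^{-R_obn^2+o(n^2)}$. Given it, the pair is uniform on the remaining coordinates, so the second has probability $p^{-a(1-b-R_i)n^2+o(n^2)}$. Thus the upper limit is at most $E(\delta)$.

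For the lower limit take the tuple of Lemma IV.1. It has $0\le a_1,b_2\le E(\delta)/\tau$. Put
$$u=1-R_i-b_1\ge0,\qquad w=R_o-a_2\ge0.$$
By (9), $e\le b_2$ and $b_2-e\le u$. Hence
$$E_2\ge\phi(a_1,b_2)-wb_2-u(a_1+b_2).\tag{12}$$
Now set
$$a'=\frac{g_1}{h_S}=a_1-\frac{1-h_S}{h_S}u,\qquad b'=\frac{g_2}{1-h_X}=b_2-\frac{h_X}{1-h_X}w.$$
By (10), these are nonnegative and $h_Sa'+(1-h_X)b'\ge\delta$. For small $\delta$, the partial derivatives of $\phi$ on $[0,a_1]\times[0,b_2]$ are at least $(1-R_i)/2$ and $R_o/2$. Therefore $\phi(a',b')\ge E(\delta)$, and
$$\phi(a_1,b_2)\ge E(\delta)+\frac{(1-R_i)(1-h_S)}{2h_S}\,u+\frac{R_oh_X}{2(1-h_X)}\,w.$$
Since $a_1,b_2=O(\delta)$, for small $\delta$ the last two terms are at least the terms subtracted in (12). Thus $\underline E\ge E_2\ge E(\delta)$. ∎

### B. Encoding Error

The outer code in the source coding ensemble of [2] is $\{u:Hu=c\}$, where $H\in\mathbb Z_p^{(n-k_o)\times n}$ and $c$ are uniform and independent. This set can be empty, and that event dominates the encoding error.

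**Theorem V.2.** *Fix $\epsilon,\tau>0$ and let $k_o/n\to R_o\in(0,1)$. If $|A^n_{\epsilon/2}(U|x)|\ge p^{\,n-k_o+\tau n}$, then the outer code misses $A^n_\epsilon(U|x)$ with probability $(1+o(1))\,p^{-k_o-1}$.*

*Proof.* A uniformly chosen $k_o$-dimensional subspace of $\ker H$ is a uniform code. By Theorem IV.2, conditioned on full rank, all its cosets meet $A^n_\epsilon(U|x)$ except with probability at most $4p^{-\kappa n^2}$. So it suffices to find the probability that the outer code is empty.

It is empty exactly when some nonzero row vector $z$ has $zH=0$ and $zc=1$. Each of the $p^{n-k_o}-1$ candidates does so with probability $p^{-n-1}$. For two distinct candidates, the events are disjoint if the vectors are proportional and independent otherwise. The Bonferroni inequalities give the result. ∎

## VI. Conclusion

For fixed $p$ and every nondegenerate memoryless law, the logarithm of the number of mod-$p$ lattices below a given grade is, to leading order, linear in the grade. The same containers give the exact exponent of a small defect for nested pairs in the Gelfand-Pinsker and Wyner-Ziv problems. We have not determined the exponent for pairs when the defect is large, nor the best constant $\kappa$ in Theorem IV.2.

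## VII. Appendix

### A. Proof of Lemma III.1

Let $P$ be the product law of $(U^n,S^n)$, and fix a period $v$. Draw $(t,s)$ with probability
$$\min\{\mu(t,s),\mu(t+v,s)\}/\omega_A(v).$$
Draw $(u_1,s_1)$ from $P$ conditioned on $\{AU^n=t,\ S^n=s\}$. Draw $(u_2,s_2)$ from $P$ conditioned on $\{AU^n=t+v,\ S^n=s\}$. Here each $u_j$ and $s_j$ is a sequence of length $n$. Then $s_1=s_2$ and $Au_2=Au_1+v$, and each of the two pairs has a law bounded by $nP$.

By (6), we may couple $(u_1,s_1)$ to a pair $(u_0,s_0)\sim P$, and $(u_2,s_2)$ to a pair $(u_3,s_3)\sim P$, each at expected Hamming distance at most $\sqrt{(n/2)\ln n}$. With $\xi=(u_0-u_1)+(u_2-u_3)$ we have
$$Au_0+v=Au_3+A\xi.$$
The expected weight of $\xi$ and the expected distance between $s_0$ and $s_3$ are both at most $\sqrt{2n\ln n}$.

Carry out this construction with $v=V$. For every value of $V$ the pair $(u_0,s_0)$ has law $P$, so it is independent of $V$. Hence
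$$H(AU^n+V|S^n)=H(Au_3+A\xi\mid s_0)\le H(Au_3|s_3)+H(s_3|s_0)+H(\xi).$$
The first term on the right equals $H(AU^n|S^n)$. By Fano's inequality in each coordinate and concavity, each of the other two is $O(n^{1/2}(\ln n)^{3/2})$. ∎

### B. Proof of Lemma III.2

Let $V_j$ be the sum of $2^j$ independent copies of the variable $V$ in Lemma III.1. Each $V_j$ has a symmetric law, and
$$\log|\Pi(A)|=H(V_0)\le H(V_1)\le\dots\le n.$$
Put $J=\lfloor\frac14\log_2n\rfloor$. For some $j<J$ we have $H(V_{j+1})-H(V_j)\le n/J$. Apply (7) to $V_j$ to obtain a subspace $W$. Since $H(V_j+Z_W)\ge\max(H(V_j),\dim W)$, we get
$$H(V_j)-\dim W\le\frac{2c_pn}{J},\qquad H(V_j+Z_W)-H(V_j)\le\frac{2c_pn}{J}.$$
The first inequality gives the claimed bound on $\dim W$.

For the entropy bound, add the $2^j$ copies of $V$ one at a time. By (5), applied conditionally on $S^n$, and Lemma III.1,
$$H(AU^n+V_j|S^n)-H(AU^n|S^n)=O\big(n^{3/4}(\ln n)^{3/2}\big).$$
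One more application of (5) gives
$$\begin{aligned}H(AU^n+Z_W|S^n)&\le H(AU^n+V_j+Z_W|S^n)\\&\le H(AU^n+V_j|S^n)+H(V_j+Z_W)-H(V_j)\\&\le H(AU^n|S^n)+O(n/\ln n).\end{aligned}$$
This proves the lemma. ∎
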